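# Two Test Inputs Improve Every Learner, Unless the Class Is Online Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Most learners predict at each test input without looking at the other ones. We determine, for every class of binary targets with noisy outputs and squared error, when such a learner can be uniformly improved. Suppose the class has infinite Littlestone dimension, as linear classifiers and neural networks do. Then every learner that beats guessing in the worst case is improved by looking at two test inputs together. For these examples the improvement is strict for every target and every input distribution with infinite support. For all other infinite classes, exponentially many test inputs are necessary and sufficient to improve every accurate learner. For finite classes no number suffices.

## 1 Introduction

Cataltepe and Magdon-Ismail [8] showed that test inputs can lower the test error of least squares when the target is linear and noisy. The best size of their correction depends on the unknown target, and they left nonlinear classes as future work. We study the general question. Given any class and any learner that ignores the other test inputs, can those inputs be used so that the expected test error never rises, and sometimes falls?

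In this paper we answer the question for binary targets. Among the learners that *cannot* be improved with $M\ge2$ test inputs, the best worst-case excess error from $N$ training examples is given in table 1. The Littlestone dimension is the quantity that governs online learning [13].

| Class | Best error of an unimprovable learner | Test inputs needed to improve every accurate learner |
|---|---|---|
| finite | $O(1/N)$ | no number suffices |
| infinite, with finite Littlestone dimension | $\Theta(\min\{1,\ln(N+M)/N\})$ | $e^{\Theta(N)}$ |
| infinite Littlestone dimension | no better than guessing | 2 |

Table 1: The three cases. "Accurate" means that the worst-case excess error is below a small fixed constant.

Earlier results on unlabeled inputs are of several kinds. Castelli and Cover [7] assume a mixture model that links the inputs to the target. Without such a link, unlabeled inputs are irrelevant to a Bayesian learner [18]. Brown [6], Spiess [21] and Yuval and Rosset [24] improve particular estimators in linear and generalized linear models. For sample complexity, Ben-David, Lu and Pál [3] find that knowing the input distribution saves at most a constant factor for thresholds, and larger gaps are known for special classes [9, 11]. Our results concern every learner and every class, and the comparison is made at each target and input distribution separately.

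We borrow several tools. Conditioning on the pooled inputs is standard in transduction [22]. Lemma 1 is a form of Wald's complete class theorem [23], whose consequences for mixtures of experiments are discussed in [4]. The use of Ramsey's theorem on thresholds comes from Alon, Livni, Malliaris and Moran [1], and was applied to PAC-Bayes bounds in [14]. Priors that stay close to a learner's output are related to the Littlestone dimension in [16]. Here we need priors that agree exactly, and a new construction supplies them.

Section 2 reduces the problem to a single pool of inputs. Section 3 proves the result for two test inputs, and section 4 bounds the size of the gain. Section 5 constructs unimprovable learners and completes table 1. Section 6 treats extra inputs and noiseless outputs.

## 2 Incorporating Test Inputs into an Arbitrary Learner

There are $N$ training examples and $M$ test examples, drawn i.i.d. Each has an input $x\in\mathcal X$, with distribution $P$, and an output $\ell\in\{\pm1\}$. Points, targets and learners are assumed measurable.

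Fix $0<\eta<1/2$ and let $\lambda=1-2\eta$. A distribution of examples is **noisy** if $|\mathbb E[\ell\mid x]|\le\lambda$ for all $x$. The main case is a **target** $f$ from a nonempty class $G\subseteq\{\pm1\}^{\mathcal X}$, whose values are flipped independently with probability $\eta$.

A **learner** receives the training examples and the test inputs $y_1,\dots,y_M$, and returns predictions $g_1,\dots,g_M\in[-1,1]$. Its **test error** is the mean squared difference between the predictions and the test outputs. By Jensen's inequality it is enough to consider deterministic learners that treat the training examples symmetrically, and likewise the test inputs. A learner is **inductive** if $g_m$ depends only on the training set and $y_m$.

For a target $f$, the expected test error is $1-\lambda^2$ plus the **excess error**

$$E(A;P,f)=\mathbb E\,\frac1M\sum_{m=1}^M\big(g_m-\lambda f(y_m)\big)^2 .$$

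Let $\varepsilon(A)$ be its supremum over all $P$ and all $f\in G$. Guessing $g_m=0$ gives $\varepsilon=\lambda^2$.

A learner $B$ **improves** $A$ if $E(B;P,f)\le E(A;P,f)$ for all $P$ and all $f\in G$, with strict inequality somewhere. An inductive learner is **$M$-admissible** if no learner with $M$ test inputs improves it. A gain obtained with $M$ test inputs is kept when there are more: at each test input, average the predictions over the $M$-subsets that contain it.

Now condition on the **pool** $u=(u_1,\dots,u_n)$ of all $n=N+M$ inputs, listed in random order. The training positions form a uniformly random $N$-subset $S$. On this pool a learner $A$ is a finite **rule** $a=A_u$, which gives a prediction $a(j\mid S,\ell_S)\in[-1,1]$ for each $S$, each $j\notin S$ and each vector of training outputs. The risk of a rule at a **pattern** $s\in\{\pm1\}^n$ is

$$r(a;s)=\operatorname*{avg}_{S,\ j\notin S}\ \mathbb E_s\big(a(j\mid S,\ell_S)-\lambda s_j\big)^2 ,$$

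where under $\mathbb E_s$ the outputs are the entries of $s$, flipped independently with probability $\eta$.

The outputs of any noisy distribution can be generated in this way, by first drawing independent signs $s_i$ with means $\mathbb E[\ell\mid u_i]/\lambda$. For a target, $s=f(u)$. Hence

$$\text{expected test error of }A=1-\lambda^2+\mathbb E\,r(A_u;s).\tag{1}$$

For a nonzero finite measure $\pi$ on patterns, put $r(a;\pi)=\sum_s\pi(s)r(a;s)$ and $\|\phi\|^2=\sum_s\pi(s)\mathbb E_s\phi^2$. The **Bayes rule** $b_\pi$ predicts the conditional mean of $\lambda s_j$ given $\ell_S$, which is also the conditional mean of $\ell_j$. By orthogonality,

$$\Delta(\pi):=r(a;\pi)-r(b_\pi;\pi)=\operatorname*{avg}_{S,\ j\notin S}\|a(j\mid S)-b_\pi(j\mid S)\|^2.\tag{2}$$

**Lemma 1:** Let $a$ be a rule and $\mathcal S$ a nonempty set of patterns.

(i) A unique rule $a^+$ maximizes $\min_{s\in\mathcal S}[r(a;s)-r(b;s)]$ over rules $b$, and it is continuous in $a$. The maximum is positive unless $a=b_\pi$ for a prior $\pi$ on $\mathcal S$. In that case no other rule is at least as good as $a$ at every $s\in\mathcal S$.

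(ii) For a prior $\nu$ on $\mathcal S$, the maximum of $r(a;\nu)-r(b;\nu)$, over rules $b$ at least as good as $a$ at every $s\in\mathcal S$, is $\inf_{\pi\ge\nu}\Delta(\pi)$. The infimum is over finite measures on $\mathcal S$.

**Proof:** Every output vector has positive probability under every pattern. So $r(\cdot\,;s)$ is strictly convex, and $b_\pi$ is continuous in $\pi$. The rules form a compact convex set, which gives existence, uniqueness and continuity of $a^+$.

By the minimax theorem [20], the maximum in (i) is the minimum of $\Delta$ over priors. By (2), this vanishes exactly when $a$ is a Bayes rule, and a Bayes rule is the unique minimizer of $r(\cdot\,;\pi)$. For (ii), apply the minimax theorem to $r(a;\pi)-r(b;\pi)$ over rules $b$ and measures $\pi\ge\nu$. $\square$

By uniqueness, the rules $(A_u)^+$ respect permutations of the pool. They therefore define a learner, the **improved solution**. We use it with $\mathcal S=\{\pm1\}^n$ and with $\mathcal S=G|_u=\{f(u):f\in G\}$.

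**Lemma 2:** Let $\mathcal X$ be countable. An inductive learner $A$ is $M$-admissible if and only if, for every pool $u$ of size $N+M$, the rule $A_u$ is Bayes for a prior on $G|_u$.

**Proof:** If the condition fails at $u$, the improved solution is never worse. It is strictly better when $P$ is uniform on the points of $u$.

Conversely, suppose the condition holds and $B$ improves $A$. Let $V$ be the set of points of some pool on which their rules differ. Describe pools in $V^n$ by their vectors of counts. Among the count vectors $k$ at which the rules differ, choose $k^*$ of largest Euclidean norm. Then $k\cdot k^*<k^*\cdot k^*$ for all the others.

Take $P(v)\propto t^{k_v^*}$ on $V$ and let $t\to\infty$. By (1), $B$ is at least as good as $A$, at every pattern of $G$, on a pool with counts $k^*$. This contradicts Lemma 1(i). $\square$

When $M=1$ all learners are inductive. The rule $a^+$ is itself Bayes, since otherwise it could be improved again. So every inductive learner can be replaced, without loss, by a 1-admissible one. The next theorem applies to these learners too, and for them the gain can only come from the second test input.

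## 3 Improved Solution for Classes with Long Ladders

A **ladder** is a sequence of inputs $x_1,\dots,x_K$ on which $G$ realizes all $K+1$ **step patterns** $(-1,\dots,-1,+1,\dots,+1)$.

The **Littlestone dimension** of $G$ is the largest depth of a complete binary tree, with inputs at its nodes and opposite signs on the two edges leaving each node, such that every branch agrees with a member of $G$. It is infinite if and only if there are arbitrarily long ladders. This fact is due to Shelah and Hodges; see [1] for a proof.

Call $P$ **rich** if an infinite i.i.d. sample almost surely contains arbitrarily long ladders, in some order. Distinct points of $\mathbb R^p$, ordered along a generic direction, form a ladder for the halfspaces. So if $G$ contains the halfspaces, every $P$ with infinite support is rich.

**Theorem 1:** Let $A$ be any inductive learner. Let $B$ be its improved solution with two test inputs and $\mathcal S=\{\pm1\}^{N+2}$. There are numbers $\gamma(P)\ge0$ such that, under every noisy distribution with input distribution $P$,

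$$\text{expected test error of }B\ \le\ \text{expected test error of }A-\gamma(P).$$

If $\varepsilon(A)<\lambda^2$, then $\gamma(P)>0$ for every rich $P$.

The learner $B$ depends only on $A$ and $\eta$. It does not know $G$ or $P$, and the outputs need not come from a target in $G$.

The proof uses two lemmas. A **rank learner** predicts $a(\rho,\ell)$, where $\rho\in\{0,\dots,N\}$ is the number of training inputs below the test input, and $\ell$ lists the training outputs in the order of their inputs.

**Lemma 3:** Given arbitrarily long ladders, there are subladders $\mathcal L_k$ of even lengths tending to infinity, and a rank learner $a$, with the following property. On distinct inputs from $\mathcal L_k$, the predictions of $A$ and $a$ differ by $o(1)$, uniformly, as $k\to\infty$.

**Proof:** Color each increasing $(N+1)$-tuple by the table of predictions of $A$, rounded to multiples of $1/k$. The table ranges over all choices of the test input within the tuple and all training outputs. Ramsey's theorem gives a monochromatic subladder of length $2k$. Pass to a subsequence along which the colors converge. $\square$

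Next fix a measure $\pi$ on patterns and a set $W$ of $N+2$ positions. Let $m_W(\ell)=\sum_s\pi(s)\mathbb P_s(\ell_W=\ell)$. For distinct $i,j\in W$, put $S=W\setminus\{i,j\}$ and

$$Q_W(i,j)=\|b_\pi(i\mid S)-b_\pi(j\mid S)\|^2,\qquad D_W(i,j)^2=\sum_\ell\Big(\sqrt{m_W(\ell)}-\sqrt{m_W(\ell^{ij})}\Big)^2,$$

where $\ell^{ij}$ is $\ell$ with entries $i$ and $j$ exchanged.

**Lemma 4:** $\ \tfrac14Q_W(i,j)\le D_W(i,j)^2\le\tfrac1{8\eta^2}Q_W(i,j)$.

**Proof:** Fix $\ell_S$. Let $m_{\pm\pm}$ be the four corresponding values of $m_W$, and let $m$ be their sum. Each is at least $\eta^2m$. The two predictions differ by $2(m_{+-}-m_{-+})/m$. So the contributions of $\ell_S$ to $Q_W$ and to $D_W^2$ are

$$\frac{4(m_{+-}-m_{-+})^2}{m}\qquad\text{and}\qquad\frac{2(m_{+-}-m_{-+})^2}{(\sqrt{m_{+-}}+\sqrt{m_{-+}})^2}.$$

The last denominator lies between $4\eta^2m$ and $2m$. $\square$

**Proof of Theorem 1:** Let $\gamma(P)$ be the expectation over the pool of the maximum in Lemma 1(i). The inequality follows from (1).

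Suppose $P$ is rich and $\gamma(P)=0$. Then $A_u$ is a Bayes rule for almost every pool. An infinite sample therefore contains arbitrarily long ladders on which $A_u$ is Bayes for every pool of distinct points. Apply Lemma 3 to these ladders. The Bayes rules form a closed set, being a continuous image of the simplex of priors. Hence the rule of the rank learner $a$ on the positions $W=\{1,\dots,N+2\}$ equals some $b_\pi$.

When the test positions are $i$ and $i+1$, they have the same rank and receive the same prediction. So $Q_W(i,i+1)=0$. By Lemma 4, $m_W$ is invariant under all adjacent transpositions, and hence under all permutations. (This step is a finite relative of Ryll-Nardzewski's theorem on exchangeability [17].)

By Lemma 4 again, $Q_W(1,j)=0$ for $2\le j\le N+2$. This says that $a(0,\ell)=a(j-2,\ell)$. Thus the prediction of $a$ does not depend on the test input.

Let $P_k$ be uniform on $\mathcal L_k$, and let $f_k\in G$ step at the middle of $\mathcal L_k$. The inputs are distinct with probability tending to one. The value $\lambda f_k(y_1)$ is $\pm\lambda$ with equal probabilities, independently of the training set. Therefore $\liminf_k E(A;P_k,f_k)\ge\lambda^2$, and $\varepsilon(A)\ge\lambda^2$. $\square$

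## 4 Properties of the Improvement

Theorem 1 gives no lower bound on the gain. With as many test inputs as training examples, the gain can be of the same order as the error itself.

**Theorem 2:** Let $G$ have infinite Littlestone dimension, and let $M\ge N\ge8$. Let $A$ be an inductive learner with $\varepsilon=\varepsilon(A)\le\lambda^2/320$. There is a learner $B$ that is no worse than $A$ under any noisy distribution, such that for some $P$ and some $f\in G$,

$$E(A;P,f)-E(B;P,f)\ \ge\ \frac{c}{N(1+N\varepsilon)} .$$

The constant $c>0$ depends only on $\eta$.

**Proof:** See the appendix. $\square$

For thresholds on the line, minimizing the number of training mistakes achieves $\varepsilon=O(1/N)$ (see [10]). For every learner with this rate, the gain in Theorem 2 is a constant fraction of its worst-case excess error. No gain can have larger order.

## 5 A Method to Find Learners That Cannot Be Improved

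By Lemma 2, an admissible learner must be Bayesian on every pool. It need not have one prior on all of $G$. It is enough to have **local priors of level $n$**: distributions $\pi_U$ on $G|_U$, one for each set $U$ of at most $n$ inputs, such that $\pi_{U'}$ is the marginal of $\pi_U$ whenever $U'\subseteq U$. These are pseudo-distributions in the sense of the Sherali–Adams hierarchy [19]. To learn with them, we need every pattern to have substantial probability.

**Theorem 3:** Let $G$ have finite Littlestone dimension $d\ge1$, and let $n\ge d+1$. There are local priors of level $n$ with

$$\pi_U(s)\ge n^{-15d^2}\qquad\text{for all }|U|\le n\text{ and all }s\in G|_U .$$

The layers in the proof resemble the Cantor–Bendixson derivative and recursive teaching [25]. Step 2 uses the good sets of Malliaris and Shelah [15].

**Proof:** Let $H$ consist of all functions $\mathcal X\to\{\pm1\}$ that agree with some member of $G$ on each set of at most $n$ inputs. Then $H|_U=G|_U$ for $|U|\le n$. Since $n\ge d+1$, the class $H$ also has dimension $d$. A **cell of width $w$** is a nonempty subset of $H$ defined by prescribing the values at $w$ or fewer inputs.

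*Step 1: layers.* Let $H_0=H$. Let $H_{r+1}$ consist of those $h\in H$ such that every cell of width $n$ containing $h$ contains a member of $H_r$ other than $h$. By induction, $H_{r+1}\subseteq H_r$.

For $r\le n$, a cell of width $n-r$ that meets $H_r$ has dimension at least $r$. This is clear for $r=0$. For $r\ge1$, the cell contains two members of $H_{r-1}$. Split it at an input where they differ, and apply induction to both parts.

It follows that $H_{d+1}$ is empty. Define the **height** of $h$ as the largest $r$ with $h\in H_r$. The height of a cell is the largest height of its members.

*Step 2: a cell of height $r$, of any width, has at most $K=2(2n)^d$ members of height $r$.* Otherwise, take a finite set of more than $K$ such members. Call a finite set *lopsided* if, at every input, one of the two signs is taken by less than a fraction $1/(2n)$ of its members.

A set that is not lopsided splits at some input into two parts, each holding at least that fraction. One part has smaller dimension, and we pass to it. After at most $d$ splits we reach a lopsided set $F$ with $|F|>2$.

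Let $h$ be the pointwise majority of $F$. On any $n$ inputs, more than half of $F$ agrees with $h$, so at least two members do. Hence $h\in H$, and in fact $h\in H_{r+1}$. Also $h$ lies in the cell, because all members of $F$ take the prescribed values. This is a contradiction.

*Step 3: an additive set function.* For each $h$ of height $r$, choose a cell $C_h$ of width $n$ that contains $h$ and no other member of $H_r$. The indicators of the cells $C_h$ are linearly independent. To see this, evaluate a finite combination at an $h$ of largest height among those with nonzero coefficients. Put

$$w_r=n+(d-r)(K+n),\qquad\beta=4Kw_0 .$$

Define a linear functional $\mu$ on the span of these indicators by $\mu(C_h)=\beta^{\operatorname{height}(h)}$.

*Step 4: positivity.* We claim that every cell $C$ of height $r$ and width $w_r$ has its indicator in the span, and

$$\tfrac12\beta^r\le\mu(C)\le2K\beta^r.\tag{3}$$

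We use induction on $r$. Let $h_1,\dots,h_k$ be the members of $C$ of height $r$, so that $1\le k\le K$. By $k-1$ splits at inputs that separate them, partition $C$ into cells $D_1,\dots,D_k$ of width $w_r+K$, with $h_i\in D_i$. Then

$$\mathbf 1_{D_i}=\mathbf 1_{C_{h_i}}+\mathbf 1_{D_i\setminus C_{h_i}}-\mathbf 1_{C_{h_i}\setminus D_i}.$$

Both differences contain only functions of height below $r$. If $r=0$ they are empty, and $\mu(D_i)=1$.

If $r\ge1$, partition each difference according to the first prescribed value that is violated. In total this gives at most $w_r+K+n=w_{r-1}$ cells, each of width $w_{r-1}$ and of height below $r$. The widths $w_r$ decrease in $r$, so the induction hypothesis applies to all these cells. Hence

$$|\mu(D_i)-\beta^r|\le w_0\cdot2K\beta^{r-1}=\tfrac12\beta^r .$$

Summing over $i$ proves (3).

*Step 5: the priors.* For $|U|\le n$, set $\pi_U(s)=\mu(\{h\in H:h|_U=s\})/\mu(H)$. By linearity these numbers sum to one, have consistent marginals, and vanish outside $G|_U$. On $G|_U$, (3) gives $\pi_U(s)\ge1/(4K\beta^d)$. Finally $K\le n^{3d}$ and $\beta\le8nK^2\le n^{10d}$, so $4K\beta^d\le n^{15d^2}$. $\square$

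### 5.1 The Best Error of an Admissible Learner

Let $\mathcal E(N,M)$ be the infimum of $\varepsilon(A)$ over all $M$-admissible inductive learners.

**Theorem 4:** Let $\mathcal X$ be countable and $M\ge2$.

(i) If $G$ is finite, then $\mathcal E(N,M)\le C(1+\ln|G|)/N$.

(ii) If $G$ is infinite and has finite Littlestone dimension $d$, then for all $N\ge N_0$,

$$c\,\min\Big\{1,\frac{\ln(N+M)}N\Big\}\ \le\ \mathcal E(N,M)\ \le\ C\min\Big\{1,\frac{d^2\ln(N+M)}N\Big\}.$$

(iii) If $G$ has infinite Littlestone dimension, then $\mathcal E(N,M)\ge\lambda^2$.

Here $C$ depends only on $\eta$, while $c>0$ and $N_0$ depend only on $\eta$ and $d$.

**Proof:** For (iii), apply Theorem 1 to a distribution that gives every input positive probability. Such a distribution is rich. The lower bound in (ii) is proved in the appendix.

For the upper bounds, take local priors of level $\max\{2N,N+M\}$ that give every pattern of $G$ probability at least $p$. In (i) use the marginals of the uniform prior, with $p=1/|G|$. In (ii) use Theorem 3.

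Let $A$ make the Bayes prediction for $\pi_U$, where $U$ consists of the training inputs and the one test input. This learner is inductive. Since the priors are consistent, it is Bayes on every pool of size $N+M$ or $2N$. By Lemma 2 it is $M$-admissible.

The excess error of an inductive learner does not depend on the number of test inputs, so we compute it on a pool of size $2N$. Let $s$ be the true pattern, and let $s'$ differ from it at $k$ positions, of which $k_S$ lie in $S$. The posterior probability of $s'$ is at most the square root of its posterior odds against $s$. Its expectation is therefore at most

$$\sqrt{\frac{\pi(s')}{\pi(s)}}\ \mathbb E_S\,(1-\lambda^2)^{k_S/2}\ \le\ \frac{\pi(s')}{p}\,e^{-\kappa k},\qquad e^{-\kappa}=\frac{1+\sqrt{1-\lambda^2}}2 .$$

Here we used that the mean of a convex function of a sample sum is no larger without replacement than with replacement [12, Theorem 4].

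Summing over $s'$, a posterior draw is at Hamming distance at least $k$ from $s$ with probability at most $e^{-\kappa k}/p$. Its expected distance is thus at most $(1+\ln(1/p))/\kappa$. By Jensen's inequality,

$$\varepsilon(A)\le\frac{4\,(1+\ln(1/p))}{\kappa N}.$$

Also $\varepsilon(A)\le4$, and both upper bounds follow. $\square$

The same calculation, together with (iii), gives a converse to Theorem 3. On a countable input space, a class has local priors of every level $n$ with all pattern probabilities at least $e^{-o(n)}$ if and only if its Littlestone dimension is finite.

## 6 Extensions

The additional inputs need not be test inputs. A learner that receives $K$ unlabeled inputs and returns a function on $\mathcal X$ is equivalent to a learner with $K+1$ test inputs. So Theorem 1 needs only one unlabeled input.

Cataltepe and Magdon-Ismail found their method most useful on noisy problems. For our results noise is indispensable.

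**Theorem 5:** Let $\mathcal X$ be countable and $\eta=0$. Fix a well-ordering of $G$, and let $A$ return the first member that fits the training set. Then $A$ is $M$-admissible for every $M$.

**Proof:** Suppose $B$ differs from $A$ on some data set that a member of $G$ fits. Let $f$ be the first member that fits such a data set. On every data set labeled by $f$ on which the learners differ, $A$ returns $f$. There $A$ has zero test error and $B$ has positive test error. So $B$ is worse than $A$ at $f$ when $P$ is uniform on the inputs of one such data set. $\square$

For a class of finite VC dimension, this learner has worst-case error $O(\ln N/N)$ [22]. Thus halfspaces have an accurate unimprovable learner when there is no noise, and have none at any positive noise rate.

## 7 Conclusions and Future Work

Whether test inputs can improve every accurate learner depends on two properties of the class: whether it is finite, and whether it is online learnable. For linear classifiers and any richer class, two test inputs suffice, with no assumption linking the inputs to the target.

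The results are limited to binary outputs and squared error, and the improved solution uses a known lower bound on the noise. It is defined by a convex program whose size is exponential in $N$. Efficient versions, the zero-one loss and real-valued outputs are not treated here.

## Appendix

**Proof of Theorem 2:** We may take $M=N$ and $n=2N$. Let $a$ and $\mathcal L_k$ be given by Lemma 3, and regard $a$ as a rule on the ordered positions $1,\dots,n$. Let $\nu$ be uniform on the $n+1$ step patterns.

Take $P_k$ uniform on $\mathcal L_k$, and a target with a uniformly random step pattern on $\mathcal L_k$. Given that the pool has distinct points, the pattern on the sorted pool has law $\nu$. Letting $k\to\infty$ shows that $r(a;\nu)\le\varepsilon$.

Fix a finite measure $\pi\ge\nu$ on $\{\pm1\}^n$, and write $b=b_\pi$ and $\Delta=\Delta(\pi)$. Let $L=\lfloor160N\varepsilon/\lambda^2\rfloor+1$, so that $L\le N-3$. Call $(W,z)$ *framed* if $W$ is a set of $N+2$ positions containing $z-1$, $z$, $z+L$ and $z+L+1$. We bound

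$$T=\binom nN^{-1}\sum_{(W,z)\text{ framed}}Q_W(z,z+L)$$

from both sides.

*Upper bound.* Write $W=\{w_1<\dots<w_{N+2}\}$, with $w_p=z$ and $w_q=z+L$. For $p\le i<q$, let $k_i=w_{i+2}-w_{i-1}-1$. This is the length of the run of consecutive test positions that contains $w_i$ and $w_{i+1}$, when the training set is $W\setminus\{w_i,w_{i+1}\}$. Framing gives $\sum_ik_i\le3(L+2)\le9L$.

The transposition of $w_p$ and $w_q$ is a product of the transpositions $(w_i,w_{i+1})$, each used at most twice. Permutations preserve the Euclidean norm of functions of $\ell$, so

$$D_W(z,z+L)\le2\sum_{i=p}^{q-1}D_W(w_i,w_{i+1}).$$

By Lemma 4 and the Cauchy–Schwarz inequality,

$$Q_W(z,z+L)\le\frac{18L}{\eta^2}\sum_{i=p}^{q-1}\frac{Q_W(w_i,w_{i+1})}{k_i}.$$

Each pair $(W,i)$ arises from at most $L$ values of $z$. It corresponds to a training set $S$ and two test positions $j<j'$ in the same run. On a run of length $k$ the rule $a$ makes a single prediction, so

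$$\frac1k\sum_{j<j'}\|b(j\mid S)-b(j'\mid S)\|^2\le\sum_j\|b(j\mid S)-a(j\mid S)\|^2,$$

where the sums are over the run. Summing over runs and over $S$, and using (2), we get $T\le18L^2N\Delta/\eta^2$.

*Lower bound.* A framed pair corresponds to a position $2\le z\le n-L-1$ and a set $S$ that contains $z-1$ and $z+L+1$ and omits $z$ and $z+L$. There are at least $(n+1)/2$ such positions. For each one, the fraction of sets $S$ that qualify is

$$\frac{N(N-1)}{4(2N-1)(2N-3)}\ge\frac1{16}.$$

Under $\nu$, the mean of $(\lambda s_z-\lambda s_{z+L})^2$ is $4\lambda^2L/(n+1)$. Write $\lambda s_z-\lambda s_{z+L}$ as a sum of five differences, passing through $a(z\mid S)$, $b(z\mid S)$, $b(z+L\mid S)$ and $a(z+L\mid S)$. Its square is at most five times the sum of their squares. Sum over framed pairs. Use $r(a;\nu)\le\varepsilon$ for the two outer differences and $\nu\le\pi$ for the three inner ones. This gives

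$$\frac{\lambda^2L}8\le5\,(2N\varepsilon+2N\Delta+T)\le\frac{\lambda^2L}{16}+\frac{100L^2N\Delta}{\eta^2}.$$

Hence $\Delta\ge g:=\lambda^2\eta^2/(1600LN)$ for every $\pi\ge\nu$.

*The learner.* By Lemma 1(ii), some rule is at least as good as $a$ at every pattern and gains at least $g$ under $\nu$. So $a$ is not Bayes, and $a^+$ is strictly better at every pattern. By convexity, the average $\bar b$ of these two rules is strictly better at every pattern and gains at least $g/2$ under $\nu$.

For large $k$, the risks of $A$ on sorted pools of distinct points of $\mathcal L_k$ are uniformly close to those of $a$. Take $k$ so large that they differ by at most $g/4$, that $\bar b$ still beats $A$ at every pattern on these pools, and that a pool from $P_k$ has distinct points with probability at least $1/2$.

Let $B$ use $\bar b$ on these pools and agree with $A$ elsewhere. By (1) it is never worse. Under $P_k$, its gain averaged over the step targets is at least $g/8$, so one of them gains this much. $\square$

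**Proof of the lower bound in Theorem 4(ii):** Let $A$ be $M$-admissible and $n=N+M$. Say that $f$ separates $x$ and $x'$ if $f(x)\ne f(x')$. Since $G$ is infinite, there is a pool $u$ of $n$ inputs, any two of which are separated by a member of $G$. By Lemma 2, $A_u=b_\pi$ for a prior $\pi$ on $G|_u$.

*A rarely separated pair.* Let $\delta=\min_{i\ne j}\pi(s_i\ne s_j)$. If $\delta>0$, then $J=\lceil2\ln n/\delta\rceil$ independent draws from $\pi$ separate all pairs with positive probability. The VC dimension of $G$ is at most $d$, so its dual VC dimension is below $2^{d+1}$ [2]. Sauer's lemma then gives $n\le(J+1)^{2^{d+1}}$. So for large $N$ there are inputs $x,x'$ that $\pi$ separates with probability at most $\delta_n=n^{-2^{-d-2}}$.

*The prior on this pair is the same in every pool.* Consider $N+1$ positions $W$ of any pool. The predictions of $A$ on these inputs give $\mathbb E[\ell_j\mid\ell_{W\setminus j}]$ for each $j\in W$, under the prior of that pool. They therefore give the ratio of the probabilities of any two neighboring output vectors, and hence the law of $\ell_W$ (compare [5]). This determines the law of $s_W$, because

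$$\mathbb E\prod_{i\in I}\ell_i=\lambda^{|I|}\,\mathbb E\prod_{i\in I}s_i\qquad(I\subseteq W).$$

So the law of $s_W$ depends only on the inputs in $W$. Since $M\ge2$, two $(N+1)$-tuples that begin with $x,x'$ and differ in one other entry lie in a common pool. Changing entries one at a time, all such tuples give the same law $q$ to the values at $x$ and $x'$. In particular, $q$ separates them with probability at most $\delta_n$.

The priors give equal values to equal inputs. So $A$ makes the Bayes prediction for $q$ whenever the training inputs and the test input together form the set $\{x,x'\}$.

*A hard target.* For large $N$, one of the constant patterns $(\sigma,\sigma)$ has $q$-probability at least $1/3$. Choose $f\in G$ separating the two inputs, and name them so that $f(x)=\sigma$ and $f(x')=-\sigma$. Let $\theta=\ln((1-\eta)/\eta)$, and set

$$P(x')=t=\min\Big\{\frac14,\ \frac{\ln(1/(6\delta_n))}{2\theta N}\Big\},\qquad P(x)=1-t .$$

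By Markov's inequality, with probability at least $1/2$ the training set contains at most $2tN$ copies of $x'$. It then also contains $x$. By Chebyshev's inequality, for large $N$ the training outputs satisfy $\sigma\sum_i\ell_i\ge\lambda N/4$ with probability at least $3/4$. Both events occur with probability at least $1/4$.

On these events, the posterior odds of $(\sigma,-\sigma)$ against $(\sigma,\sigma)$ are at most $3\delta_ne^{2\theta tN}\le1/2$. The odds of $(-\sigma,-\sigma)$ against $(\sigma,\sigma)$ are at most $3e^{-\theta\lambda N/4}\le1/2$. So the prediction at $x'$ is zero or has sign $\sigma$, and its squared distance from $\lambda f(x')$ is at least $\lambda^2$. Therefore

$$E(A;P,f)\ge\frac{\lambda^2t}4\ge c\min\Big\{1,\frac{\ln(N+M)}N\Big\}.\qquad\square$$
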